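\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title{Tail--polynomial bounds on covering the graph of a polyhedron by balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $\Delta_m(d,n)$ be the least $r$ such that the graph of every pointed $d$-dimensional polyhedron with at most $n$ facets can be covered by $m$ balls of radius $r$.
For $m=1$, this is the maximum diameter up to a factor of two.
Let $d\ge 4$ and $h=\lfloor d/2\rfloor$.
We prove that $\Delta_m(d,n)=\Theta(n/m^{1/h})$ for fixed $d$ and $1\le m\le (n/12d)^h$, which interpolates between Larman's diameter bound and the asymptotic Upper Bound Theorem.
Moreover, the exponential dependence on $d$ in Larman's bound disappears in the tail: $\Delta_m(d,n)\le 103\,dn/m^{1/h}$ whenever $m\ge 2^{d^3/4}$.
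The main tool is an isoperimetric inequality valid for the graphs of all simple polyhedra.
For simple polyhedra of fixed dimension, the same trade-off holds for monotone paths up to a polylogarithmic factor, with one set of $m$ starting vertices serving all generic bounded objectives.
\end{abstract}

\section{Introduction}\label{sec:intro}

By a \emph{$(d,n)$-polyhedron} we mean a $d$-dimensional polyhedron $P\subseteq\mathbb{R}^d$ with at most $n$ facets and at least one vertex.
It is \emph{simple} if each vertex lies on exactly $d$ facets.
Its \emph{graph} $(V,E)$ consists of the vertices and the bounded edges of $P$.
We write $\rho_P$ for the distance in this graph, and $B(v,r)=\{u\in V:\rho_P(u,v)\le r\}$ for a ball.
For a positive integer $m$, put
\[ \delta_m(P)=\min_{W\subseteq V,\ 1\le |W|\le m}\ \max_{v\in V}\ \min_{w\in W}\rho_P(v,w). \]
Let $\Delta_m(d,n)$ and $\Delta(d,n)$ be the largest values of $\delta_m(P)$ and of the diameter of the graph, respectively, over all $(d,n)$-polyhedra.
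We set $\Delta(d,n)=0$ for $n\le d$.
Clearly $\Delta_1(d,n)\le\Delta(d,n)\le 2\Delta_1(d,n)$.

The Hirsch bound $n-d$ on the diameter fails for unbounded polyhedra~\cite{KlWa67} and for polytopes~\cite{Sa12}.
The general upper bounds of Kalai and Kleitman~\cite{KaKl92}, Todd~\cite{To14}, and Liu, Ge, and Ye~\cite{LiGeYe26} are quasi-polynomial.
Gallagher and Kim~\cite{GaKi16} and Mizuno and Sukegawa~\cite{MiSu16} studied the \emph{tail}, where $n$ is large compared with $d$.
There, polynomial and almost linear bounds follow from either part of the next theorem.

\begin{thm}[Tail bounds on the diameter]\label{known}
Let $n\ge d\ge 3$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm{a)}] {\rm(\cite{MiSu16})} If $\alpha,\beta>1$ and $\frac1\alpha+\frac1{2^{\beta-1}}\le 1$, then $\Delta(d,n)\le\alpha^{d-3}(n-d)^\beta$.
\item[\rm{b)}] {\rm(Larman~\cite{La70}; see \cite{LaMaSa17} for unbounded polyhedra)} $\Delta(d,n)\le 2^{d-3}n$.
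\end{itemize}
\end{thm}

Thus, in fixed dimension, the natural scale of the graph is $n$.
We ask how large the graph is when viewed at that scale.
It may have on the order of $n^{\lfloor d/2\rfloor}$ vertices~\cite{Mc70}.
Can it nevertheless be covered by a number of balls of radius $\epsilon n$ that does not grow with $n$?
In terms of the simplex method, how many pivots can be saved if one may prepare $m$ starting vertices before the objective is revealed?
We are not aware of earlier work on these questions.

We determine the order of $\Delta_m(d,n)$ in each fixed dimension $d\ge4$.
We also show that a tail phenomenon occurs in the parameter $m$: beyond a threshold depending only on $d$, a factor $O(d)$ replaces the factor $2^{d-3}$.
Nothing new is claimed for $m=1$.
The proof grows a ball in two stages:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] a random descent through the faces, based on the counting of active facets in~\cite{KaKl92,Ka92}, gives the ball an initial volume;
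\item[-] an isoperimetric inequality then forces it to grow like a ball in a grid of dimension $\lfloor d/2\rfloor$.
\end{itemize}

The closest precedent for the second stage is due to Kalai~\cite{Ka91}, who used $f$-vector theory to obtain expansion, and hence polynomial diameter, for duals of neighborly polytopes.
Our inequality requires no neighborliness.
Its proof uses the face ring, as in Stanley's proof of the Upper Bound Theorem~\cite{St75}, in the form of piecewise polynomials~\cite{Bi89} restricted to a generic line.
Benedetti and Varbaro~\cite{BeVa15} used the corresponding reduction to arrangements of lines to study the connectivity and the diameter of dual graphs.
The expression $n/m^{1/\lfloor d/2\rfloor}$ also appears as the trade-off between space and query time in Matou\v{s}ek's data structure for linear optimization~\cite{Ma93}, which does not concern edge paths.

\section{Main results}

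From now on, $n\ge d\ge 4$ and $h=\lfloor d/2\rfloor$.

\begin{thm}\label{main}
For every $m\ge 1$,
\[ \frac{n}{6\,m^{1/h}}-d\ \le\ \Delta_m(d,n)\ \le\ \frac{84\,dn}{m^{1/h}}+d\,\Delta\left(d,\left\lfloor\frac{150\,n}{m^{1/(h-1)}}\right\rfloor\right). \]
When the left-hand side is positive, the lower bound is witnessed by a simple polytope.
\begin{proof}
This is given in Section~\ref{sec:main}.
\end{proof}
\end{thm}\noindent
The function $\Delta$ occurs only in the second term, which is of lower order in $m$.
The first term comes from the next theorem.
For $A\subseteq V$, let $\partial A$ be the set of edges in $E$ with exactly one end in $A$.
For a function $\nu$ on $V$, write $\nu(A)=\sum_{v\in A}\nu(v)$.

\begin{thm}\label{iso}
For every simple $(d,n)$-polyhedron, there is a function $\nu:V\to\mathbb{Z}_{\ge0}$ with $\nu(V)\le\binom{n}{h-1}$ such that
\[ |\partial A|+\nu(A)\ge\frac13|A|^{1-1/h}\quad\text{for all } A\subseteq V. \]
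\begin{proof}
This is given in Section~\ref{sec:iso}.
\end{proof}
\end{thm}\noindent
In particular, every set avoiding a fixed collection of at most $\binom{n}{h-1}$ vertices satisfies an $h$-dimensional isoperimetric inequality.

Call a linear function $c$ \emph{admissible} if it takes distinct values at the vertices of $P$ and attains its maximum over $P$ at a unique point, the \emph{optimum}.
Such a function decreases along every ray in $P$, and every vertex is the optimum of some admissible function.
A path is \emph{monotone} if $c$ increases along it.
Let $H(d,n)$ be the least integer such that, for every simple $(d,n)$-polyhedron and every admissible $c$, each vertex has a monotone path of length at most $H(d,n)$ to the optimum.
Kalai proved that $H(d,n)=O(n(\log n)^d)$ for fixed $d$; see \cite{Ka92} and \cite[Theorem 3.10]{Zi95}.

\begin{thm}\label{mono}
Let $P$ be a simple $(d,n)$-polyhedron and $q$ an integer with $d\le q\le n$.
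There is a set $W$ of at most $4d^2(7n/q)^h\ln n$ vertices such that, for every admissible $c$, some vertex of $W$ has a monotone path of length at most $hH(d,q)$ to the optimum.
\begin{proof}
This is given in Section~\ref{sec:main}.
\end{proof}
\end{thm}\noindent
Like a diameter bound, this asserts that short paths exist. It does not provide a pivot rule.

\begin{cor}\label{cor}
There is a constant $C_d$, depending only on $d$, such that
\begin{itemize}
\item[\rm{a)}] $\Delta_m(d,n)\le C_d\,n/m^{1/h}$ for all $m$, and $\Delta_m(d,n)\ge n/(12m^{1/h})$ for $m\le(n/12d)^h$;
\item[\rm{b)}] for $m\ge\min\{2^{d^3/4},(150n/d)^{h-1}\}$,
\[ \Delta_m(d,n)\le\frac{103\,dn}{m^{1/h}}; \]
\item[\rm{c)}] for $r\ge1$, a $(d,n)$-polyhedron has at most $1+(C_d\,n/r)^h$ vertices at pairwise distance at least $r$;
\item[\rm{d)}] any $m$ vertices of a $(d,n)$-polyhedron lie in a subtree of its graph with at most $C_d\,nm^{1-1/h}$ edges, and $nm^{1-1/h}/24$ edges may be necessary for $2\le m\le(n/12d)^h$;
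\item[\rm{e)}] for every $m$, a simple $(d,n)$-polyhedron has a set of at most $m$ vertices from which the optimum of each admissible function can be reached by a monotone path of length at most $C_d\,n(\ln n)^{d+1}/m^{1/h}$.
\end{itemize}
\begin{proof}
This is given in Section~\ref{sec:comp}.
\end{proof}
\end{cor}\noindent
By a), the bound in b) is optimal up to a factor $O(d)$ as long as $m\le(n/12d)^h$.
Up to the value of $C_d$, part c) is the Upper Bound Theorem when $r=1$ and Larman's bound when $r>C_d\,n$.

\section{Proof of Theorem~\ref{iso}}\label{sec:iso}

We may assume that $P=\{x:a_j^\top x\le b_j,\ j=1,\dots,n\}$ has exactly $n$ facets.
For $v\in V$, let $I(v)$ be the set of the $d$ indices tight at $v$.
For $j\in I(v)$, let $\xi_{v,j}$ be the direction of the edge, bounded or not, that leaves facet $j$ at $v$.
It is normalized by $a_j^\top\xi_{v,j}=-1$ and $a_l^\top\xi_{v,j}=0$ for $l\in I(v)\setminus\{j\}$.

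Fix an admissible $c$, and order the vertices from high to low by their values.
Let $J(v)=\{j\in I(v):c(\xi_{v,j})>0\}$ and $i(v)=|J(v)|$.
These $i(v)$ edges are bounded and lead to the higher neighbors of $v$.
We prove the theorem with
\[ \nu(v)=\max\{0,h-i(v)\}. \]

Choose a generic line $p(t)=p_0+tp_1$ in $\mathbb{R}^d$, so that for each $v$ the $d$ affine functions $p(t)^\top\xi_{v,j}$ are nonconstant and have distinct roots.
For $uv\in E$, let $t_{uv}$ be the root of $p(t)^\top(u-v)$.
Let $S_k$ be the vector space of families $\phi=(\phi_v)_{v\in V}$ of real polynomials in $t$ of degree at most $k$ such that
\[ \phi_u(t_{uv})=\phi_v(t_{uv})\quad\text{for all } uv\in E. \]
Under vertexwise multiplication, $S_kS_l\subseteq S_{k+l}$.
A single polynomial is identified with the family having it at every vertex.
The next lemma is a version of a standard Morse-theoretic argument; compare~\cite{GuZa01}.

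\begin{lem}\label{basis}
There are $z_1,\dots,z_N\in S_1$, with $N\le n-d+2$, whose monomials of degree $k$ span $S_k$ for every $k$.
Moreover, $\dim S_{h-1}=\nu(V)$, and the elements of $S_{h-1}$ vanishing outside a set $A\subseteq V$ form a space of dimension at most $\nu(A)$.
\begin{proof}
Define the family $y_j$ by $(y_j)_v=-p(t)^\top\xi_{v,j}$ if $j\in I(v)$, and $(y_j)_v=0$ otherwise.
Taking inner products with the vectors $\xi_{v,l}$ shows that
\begin{equation}\label{dual}
\sum_{j=1}^n(y_j)_v\,a_j=p(t)\quad\text{for all } v\in V.
\end{equation}
In other words, these are the dual basic solutions for the objective $p(t)$.
If $uv\in E$ and $t=t_{uv}$, the solutions at $u$ and at $v$ are both supported on $I(u)\cap I(v)$.
They therefore coincide, by linear independence of the corresponding $a_j$.
Hence $y_j\in S_1$.
Let $z_1,\dots,z_N$ be a basis of the span of $1,t,y_1,\dots,y_n$.
As \eqref{dual} gives $d$ independent linear relations, $N\le n-d+2$.

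Put $\tau^v=\prod_{j\in J(v)}y_j$.
This family vanishes outside the face cut out by the facets in $J(v)$, and $v$ is the highest vertex of that face.
Its entry $\tau^v_v$ has degree $i(v)$, and its roots are the distinct numbers $t_{uv}$ for the higher neighbors $u$ of $v$.
Consequently,
\begin{equation}\label{lead}
\text{if $\phi\in S_k$ vanishes at all vertices higher than $v$, then $\tau^v_v$ divides $\phi_v$.}
\end{equation}
If $v$ is the highest vertex with $\phi_v\ne0$, we can thus subtract $g(t)\tau^v$, with $\deg g\le k-i(v)$, and obtain a family that also vanishes at $v$.
It follows that the families $t^l\tau^v$ with $v\in V$ and $0\le l\le k-i(v)$ span $S_k$.
They are independent, as one sees at the highest vertex occurring in a linear relation.
Each is a product of $k$ factors from $1,t,y_1,\dots,y_n$, and for $k=h-1$ there are $\nu(V)$ of them.

Finally, filter the elements of $S_{h-1}$ vanishing outside $A$ by their highest nonzero entry.
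By \eqref{lead}, a vertex $v\in A$ contributes at most $\nu(v)$ to the dimension, and the other vertices contribute nothing.
\end{proof}
\end{lem}\noindent
In particular, for $k\le h$,
\begin{equation}\label{dim}
\dim S_k\le\binom{n-d+1+k}{k}\le\binom nk ,
\end{equation}
which gives the required bound on $\nu(V)$.

Now fix a nonempty $A\subseteq V$, and let $\sigma_k$ be the dimension of the space of restrictions $(\phi_v)_{v\in A}$ of the elements of $S_k$.
We establish three inequalities.

First, suppose that a restriction satisfies the $|\partial A|$ linear conditions $\phi_u(t_{uv})=0$, where $uv\in\partial A$ and $u\in A$.
Then its extension by zero belongs to $S_k$.
By Lemma~\ref{basis},
\begin{equation}\label{one}
\sigma_{h-1}\le|\partial A|+\nu(A).
\end{equation}

Second, let $e(A)$ be the number of edges with both ends in $A$, so that $2e(A)+|\partial A|\le d|A|\le(2h+1)|A|$.
The elements of $S_h$ vanishing outside $A$ are the solutions of $e(A)+|\partial A|$ homogeneous linear equations in $(h+1)|A|$ unknowns.
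Hence
\begin{equation}\label{two}
\sigma_h\ge(h+1)|A|-e(A)-|\partial A|\ge\frac{|A|-|\partial A|}{2}.
\end{equation}

Third, we have the following weak form of Macaulay's inequality:
\begin{equation}\label{three}
\sigma_{h-1}\ge\sigma_h^{1-1/h}.
\end{equation}
To see this, order the monomials of each degree in $z_1,\dots,z_N$ lexicographically.
Call a monomial \emph{standard} if its restriction to $A$ is not in the span of the restrictions of smaller monomials of the same degree.
There are $\sigma_k$ standard monomials of degree $k$, and every multiple of a nonstandard monomial is nonstandard.
Encode each monomial by its nondecreasing tuple of indices.
The standard monomials of degree $h$ then form a set $X\subseteq\mathbb{Z}^h$.
If $\pi_l$ deletes the $l$th coordinate, then $\pi_l(X)$ consists of standard monomials of degree $h-1$.
The Loomis--Whitney inequality~\cite{LoWh49}, $|X|^{h-1}\le\prod_{l=1}^h|\pi_l(X)|$, gives \eqref{three}.

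If $|\partial A|\ge|A|/3$, the theorem holds for $A$.
Otherwise, \eqref{two} gives $\sigma_h\ge|A|/3$, and \eqref{one} and \eqref{three} yield
\[ |\partial A|+\nu(A)\ge(|A|/3)^{1-1/h}\ge\frac13|A|^{1-1/h}. \]
This proves Theorem~\ref{iso}.
For later use, we note that \eqref{dim} and \eqref{two} with $A=V$ recover the familiar estimate
\begin{equation}\label{ubt}
|V|\le2\binom nh .
\end{equation}

\section{Proofs of Theorems~\ref{main} and~\ref{mono}}\label{sec:main}

Theorem~\ref{iso} forces a ball to grow only after its volume is large enough to overcome $\nu$.
The following lemma supplies this initial volume.

\begin{lem}\label{descent}
Let $P$ be a simple $(d,n)$-polyhedron and $q$ an integer with $d\le q\le n$.
There is a function $\mu:V\to\mathbb{R}_{\ge0}$ with $\mu(V)\le2(2n/q)^{h-1}$ such that
\[ \mu(A)+(d/q)^h|A|\ge1 \]
for each of the following sets $A$:
\begin{itemize}\setlength{\itemsep}{0pt}
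\item[\rm{a)}] the ball $B(v,h\Delta(d,q))$, for any $v\in V$;
\item[\rm{b)}] the set of vertices having a monotone path of length at most $hH(d,q)$ to the optimum, for any admissible $c$.
\end{itemize}
\begin{proof}
Call a nonempty face of codimension $k<h$ \emph{small} if it has at most $q-k$ facets.
For each such face, add the weight $1/\binom qk$ to one of its vertices, and let $\mu$ be the resulting function.
There are at most $\binom nk$ faces of codimension $k$.
Since $k\le q/2$ and $2n/q\ge2$,
\[ \mu(V)\le\sum_{k<h}\binom nk\Big/\binom qk\le\sum_{k<h}(2n/q)^k\le2(2n/q)^{h-1}. \]

Fix an admissible $c$; in case a), choose one with optimum $v$.
Write $\tp(F)$ for the highest vertex of a face $F$.
We choose a random chain of faces, starting with $F_0=P$.
If $k=h$ or $F_k$ is small, we stop.
Otherwise, we list the facets of $F_k$ by decreasing value of their tops, with ties broken arbitrarily, and choose $F_{k+1}$ uniformly among the first $q-k$.
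As $P$ is simple, a given face of codimension $k$ is the end of $k!$ chains.
It is therefore reached with probability at most
\[ \frac{k!}{q(q-1)\cdots(q-k+1)}=1\Big/\binom qk . \]

We claim that $\tp(F_{k+1})$ is joined to $\tp(F_k)$ by a path of length at most $\Delta(d,q)$, and by a monotone path of length at most $H(d,q)$.
Put $F=F_k$, $x_0=\tp(F_k)$, and $x_1=\tp(F_{k+1})$.
The vertex $x_0$ is the top of exactly $d-k\le q-k$ facets of $F$.
Any other vertex $u$ is the top of at most one.
Indeed, two facets of $F$ through $u$ together contain all edges of $F$ at $u$, and one of these edges goes up.
Hence at most $q-k$ facets of $F$ have a top at least as high as $x_1$.

Choose $\gamma<c(x_1)$ so that no vertex has its value in $[\gamma,c(x_1))$.
Then $F\cap\{c\ge\gamma\}$ is a polytope, and the projective map
\[ x\mapsto\frac{x-x_0}{c(x)-\gamma} \]
sends its facet in the hyperplane $c=\gamma$ to infinity.
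The rest becomes a simple $(d-k,q-k)$-polyhedron, whose graph is the subgraph of the graph of $F$ induced by the vertices above $\gamma$.
The value of $c$ at the image of $x$ is $1-(c(x_0)-\gamma)/(c(x)-\gamma)$, which increases with $c(x)$.
Thus $c$ remains admissible and induces the same order.
Taking products with an orthant shows that
\[ \Delta(d-k,q-k)\le\Delta(d,q)\quad\text{and}\quad H(d-k,q-k)\le H(d,q), \]
and the claim follows.
If $F_k$ is small, the same two bounds apply to paths from any vertex of $F_k$ to $\tp(F_k)$.

We now concatenate at most $h$ such paths.
If the chain stops at a small face, all vertices of that face lie in $A$, so this event has probability at most $\mu(A)$.
Otherwise, $\tp(F_h)\in A$.
At most $\binom dh|A|$ faces of codimension $h$ meet $A$, so this event has probability at most $|A|\binom dh/\binom qh\le(d/q)^h|A|$.
The two probabilities sum to one.
\end{proof}
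\end{lem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Let $P$ be a $(d,n)$-polyhedron.
Increasing the right-hand sides by small generic amounts gives a simple $(d,n)$-polyhedron $P'$, all of whose feasible bases are feasible for $P$.
Map each vertex of $P'$ to the vertex of $P$ with the same basis.
Adjacent vertices go to adjacent or equal ones.
The map is onto, because an optimal basis for a linear function on $P'$ is also optimal on $P$.
Hence $\delta_m(P)\le\delta_m(P')$, and we may assume that $P$ is simple.

Put $k=h-1$ and $q=\max\{d,\lfloor150n/m^{1/k}\rfloor\}$.
The second term of the bound equals $d\Delta(d,q)$.
If $q>n$, this term alone suffices, so let $q\le n$.
As $150n/m^{1/k}<q+1\le5q/4$, we have $q\ge120n/m^{1/k}$.
Take $\mu$ from Lemma~\ref{descent} and $\nu$ from Theorem~\ref{iso}.
Together with \eqref{ubt}, these give
\[ \mu(V)\le\frac{2m}{60^k}\le\frac m{30},\qquad\nu(V)\le\frac{n^k}{k!},\qquad|V|\le\frac{2n^h}{h!}. \]
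Set
\[ r_0=h\Delta(d,q),\qquad R=r_0+\left\lfloor\frac{42\,dn}{m^{1/h}}\right\rfloor . \]
Let $W$ be a maximal set of vertices at pairwise distance greater than $2R$.
Every vertex is within distance $2R$ of $W$, and $2R$ does not exceed the asserted bound.
It remains to show that $|W|\le m$.

Suppose that $|W|>m$.
The balls $B(w,R)$, $w\in W$, are disjoint.
For each of $\mu$, $\nu$, and cardinality, fewer than $m/3$ of them carry more than the fraction $3/m$ of the total.
Hence some ball $B=B(w,R)$ satisfies
\begin{equation}\label{light}
\mu(B)\le\frac1{10},\qquad\nu(B)\le\frac{3n^k}{k!\,m},\qquad|B|\le\frac{6n^h}{h!\,m}.
\end{equation}
Write $N_r=|B(w,r)|$.
By Lemma~\ref{descent}, $N_{r_0}\ge\frac9{10}(q/d)^h$.
For $r\ge r_0$, we obtain
\[ N_r^{1-1/h}\ge\frac9{10}\left(\frac qd\right)^k\ge\frac9{10}\left(\frac{120}{d}\right)^k\frac{n^k}{m}\ge\frac{18n^k}{k!\,m}\ge6\nu(B). \]
The third inequality is $120^kk!\ge20d^k$.
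It holds for $k=1$ since then $d\le5$, and for $k\ge2$ since then $d\le4k$ and $k!\ge(k/3)^k$.

Theorem~\ref{iso} now gives $|\partial B(w,r)|\ge\frac16N_r^{1-1/h}$ for $r_0\le r\le R$.
Each vertex has degree at most $d$, so
\[ N_{r+1}\ge N_r(1+\theta),\quad\text{where}\quad\theta=\frac1{6dN_r^{1/h}}\le\frac1{24}. \]
Since $(1+\theta)^{1/h}\ge1+\frac{\ln(1+\theta)}h\ge1+\frac{24\theta}{25h}$, it follows that
\[ N_{r+1}^{1/h}\ge N_r^{1/h}+\frac4{25dh}. \]
Summing over $r_0\le r<R$ and using $N_{r_0}\ge1$, we find
\[ |B|^{1/h}\ge\frac{4(R-r_0+1)}{25dh}>\frac{6.72\,n}{h\,m^{1/h}}. \]
On the other hand, \eqref{light} and $h!\ge(h/\mathrm{e})^h$ give
\[ |B|^{1/h}\le\frac{\sqrt6\,\mathrm{e}\,n}{h\,m^{1/h}}<\frac{6.66\,n}{h\,m^{1/h}}, \]
a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We may assume that $n>6d$.
Let $\ell=\lfloor(n-2)/h\rfloor\ge(n-d)/h$.
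Let $P$ be the product of $h$ polygons with $\ell$ edges each, and of a segment if $d$ is odd.
This is a simple polytope with at most $n$ facets.
Its graph projects onto a product of $h$ cycles of length $\ell$ without increasing distances.

A ball of radius $r$ in this product has no more vertices than an $\ell_1$-ball of radius $r$ in $\mathbb{Z}^h$.
The unit cubes centered at the points of the latter lie in a real $\ell_1$-ball of radius $r+h/2$, which has volume $(2r+h)^h/h!$.
Thus $r=\delta_m(P)$ satisfies
\[ m(2r+h)^h\ge h!\,\ell^h\ge\left(\frac{n-d}{\mathrm{e}}\right)^h, \]
and $r\ge(n-d)/(6m^{1/h})-h/2\ge n/(6m^{1/h})-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mono}]
Give each vertex $v$ the weight $\mu(v)+(d/q)^h$, with $\mu$ as in Lemma~\ref{descent}.
By \eqref{ubt} and $\mathrm{e}d/h<7$, the total weight $M$ is at most $3(7n/q)^h$.
Draw $\lceil Md^2\ln n\rceil\le4d^2(7n/q)^h\ln n$ vertices independently, with probabilities proportional to their weights.
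Each set in Lemma~\ref{descent}~b) has weight at least one, so it is missed with probability at most $n^{-d^2}$.

Such a set depends only on the orientation of $E$ induced by $c$.
This orientation is determined by the region containing $c$ in an arrangement of at most $|E|\le\binom n{d-1}<n^{d-1}$ hyperplanes in $\mathbb{R}^d$.
There are at most $(|E|+1)^d<n^{d^2}$ regions.
Hence some outcome meets all of these sets.
\end{proof}

\section{Comparison with Theorem~\ref{known} and the tail--polynomial bound}\label{sec:comp}

Let us first see what the classical bounds give in fixed dimension.
A ball of radius $r$ that is not the whole graph has more than $r$ vertices.
Theorem~\ref{known} and the Upper Bound Theorem therefore yield
\[ \Delta_m(d,n)=O(\min\{n,\ n^h/m\}). \]
This shows no benefit from additional starting vertices until $m$ is of order $n^{h-1}$.
At $m=n^{h-1}$, Corollary~\ref{cor} gives $\Theta(n^{1/h})$ in place of $O(n)$.

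We now prove Corollary~\ref{cor}, enlarging $C_d$ as needed.
Inserting Theorem~\ref{known}~b) into Theorem~\ref{main}, we get
\begin{equation}\label{twoterm}
\Delta_m(d,n)\le\frac{84\,dn}{m^{1/h}}+\frac{19\,d\,2^dn}{m^{1/(h-1)}}.
\end{equation}
This gives the upper bound in a).
The lower bound follows from Theorem~\ref{main}, because $d\le n/(12m^{1/h})$ in the stated range.

For b), suppose first that $m\ge2^{d^3/4}$.
Then
\[ m^{1/(h-1)}=m^{1/h}m^{1/(h(h-1))}\ge2^dm^{1/h}, \]
and \eqref{twoterm} gives the claim.
If instead $m\ge(150n/d)^{h-1}$, the second term in Theorem~\ref{main} is zero.

For c) and d), observe that among any $j+1$ vertices, two lie in the same ball of a cover by $j$ balls.
Their distance is at most $2\Delta_j(d,n)$.
Together with a), this proves c).
Joining such a pair by a shortest path, discarding one of the two vertices, and repeating, we connect any $m$ vertices with at most $2\sum_{j<m}\Delta_j(d,n)$ edges.
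Since $\sum_{j<m}j^{-1/h}\le2m^{1-1/h}$, the upper bound in d) follows.
For the lower bound, take $P$ with $\delta_m(P)\ge n/(12m^{1/h})$, and greedily choose $m$ vertices at pairwise distance at least $\delta_m(P)$.
A closed walk around a tree containing them uses each edge twice and has length at least $m\,\delta_m(P)$.

For e), we may assume that $m<|V|$, so that $n/m^{1/h}\ge1$ by \eqref{ubt}.
Put
\[ q=\max\left\{d,\left\lceil7n\left(\frac{4d^2\ln n}{m}\right)^{1/h}\right\rceil\right\}. \]
If $q\le n$, apply Theorem~\ref{mono}.
Otherwise, start from an arbitrary single vertex.
In both cases, Kalai's bound on $H$ gives paths of length $O(q(\ln n)^d)$, which proves e).
Since every vertex is an optimum, the lower bound in Theorem~\ref{main} shows that e) is sharp up to the logarithmic factor for fixed $d$ and $m\le(n/12d)^h$.

\section{Concluding remarks}

The tail bound can also be written in terms of $n-d$, as in Theorem~\ref{known}~a).
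For $m\ge2^{d^3/4}$, we have $\Delta_m(d,n)\le206\,d(n-d)/m^{1/h}$.
Indeed, either $n\le2(n-d)$, or there are at most $2^{2d}\le m$ vertices.

The answer to the first question of Section~\ref{sec:intro} can be stated in terms of scaling limits.

\begin{obs}
Fix $d\ge4$, and let $P_i$ be a $(d,n_i)$-polyhedron with vertex set $V_i$, where $n_i\to\infty$. Then
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] the spaces $(V_i,\rho_{P_i}/n_i)$ have a subsequence converging in the Gromov--Hausdorff sense to a compact metric space;
\item[-] every such limit has Hausdorff dimension at most $\lfloor d/2\rfloor$, and this value is attained for some sequence.
\end{itemize}
\end{obs}\noindent
Indeed, by Corollary~\ref{cor}~a), these spaces have bounded diameter and are covered by $O(\epsilon^{-h})$ balls of radius $\epsilon\le1$.
Gromov's compactness theorem~\cite[Theorem 7.4.15]{BuBuIv01}, which says that a uniformly totally bounded family is precompact, gives the subsequence.
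The covering bound passes to the limit.
The products of polygons in Section~\ref{sec:main} converge to an $h$-dimensional torus.

We do not know whether the factor $d$ in Corollary~\ref{cor}~b) or the factor $\ln n$ in Theorem~\ref{mono} is necessary.
We also leave open how far the threshold $2^{d^3/4}$ can be lowered.

\begin{thebibliography}{99}

\bibitem{BeVa15}
B. Benedetti and M. Varbaro:
On the dual graphs of Cohen--Macaulay algebras.
arXiv preprint arXiv:1403.3241. (2014).
\bibitem{Bi89}
L.J. Billera:
The algebra of continuous piecewise polynomials.
\textit{Advances in Mathematics} 76 (1989) 170--183.
\bibitem{BuBuIv01}
D. Burago, Y. Burago, and S. Ivanov:
\textit{A Course in Metric Geometry}.
American Mathematical Society (2001).
\bibitem{GaKi16}
J.M. Gallagher and E.D. Kim:
Tail diameter upper bounds for polytopes and polyhedra.
arXiv preprint arXiv:1603.04052. (2016).
\bibitem{GuZa01}
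V. Guillemin and C. Zara:
1-skeleta, Betti numbers, and equivariant cohomology.
\textit{Duke Mathematical Journal} 107 (2001) 283--349.
\bibitem{Ka91}
G. Kalai:
The diameter of graphs of convex polytopes and $f$-vector theory.
In \textit{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, American Mathematical Society (1991) 387--411.
\bibitem{Ka92}
G. Kalai:
A subexponential randomized simplex algorithm.
In \textit{Proceedings of the 24th ACM Symposium on Theory of Computing} (1992) 475--482.
\bibitem{KaKl92}
G. Kalai and D.J. Kleitman:
A quasi-polynomial bound for the diameter of graphs of polyhedra.
\textit{Bulletin of the American Mathematical Society} 26 (1992) 315--316.
\bibitem{KlWa67}
V. Klee and D.W. Walkup:
The $d$-step conjecture for polyhedra of dimension $d<6$.
\textit{Acta Mathematica} 117 (1967) 53--78.
\bibitem{LaMaSa17}
J.-P. Labb{\'e}, T. Manneville, and F. Santos:
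Hirsch polytopes with exponentially long combinatorial segments.
\textit{Mathematical Programming} 165 (2017) 663--688.
\bibitem{La70}
D.G. Larman:
Paths on polytopes.
\textit{Proceedings of the London Mathematical Society} 20 (1970) 161--178.
\bibitem{LiGeYe26}
T. Liu, D. Ge, and Y. Ye:
A curved-path refinement of the Kalai--Kleitman diameter bound.
arXiv preprint arXiv:2609.33434. (2026).
\bibitem{LoWh49}
L.H. Loomis and H. Whitney:
An inequality related to the isoperimetric inequality.
\textit{Bulletin of the American Mathematical Society} 55 (1949) 961--962.
\bibitem{Ma93}
J. Matou\v{s}ek:
Linear optimization queries.
\textit{Journal of Algorithms} 14 (1993) 432--448.
\bibitem{Mc70}
P. McMullen:
The maximum numbers of faces of a convex polytope.
\textit{Mathematika} 17 (1970) 179--184.
\bibitem{MiSu16}
S. Mizuno and N. Sukegawa:
A simple proof of tail--polynomial bounds on the diameter of polyhedra.
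arXiv preprint arXiv:1604.04338. (2016).
\bibitem{Sa12}
F. Santos:
A counterexample to the Hirsch Conjecture.
\textit{Annals of Mathematics} 176 (2012) 383--412.
\bibitem{St75}
R.P. Stanley:
The upper bound conjecture and Cohen--Macaulay rings.
\textit{Studies in Applied Mathematics} 54 (1975) 135--142.
\bibitem{To14}
M.J. Todd:
An improved Kalai--Kleitman bound for the diameter of a polyhedron.
\textit{SIAM Journal on Discrete Mathematics} 28 (2014) 1944--1947.
\bibitem{Zi95}
G.M. Ziegler:
\textit{Lectures on Polytopes}.
Springer (1995).
\end{thebibliography}
\end{document}
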